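\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mcb}{\mathcal B}
\newcommand{\mct}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\cvc}{cVC-dim}

\title{Asymptotically optimal density bounds for subgraphs of halved cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mcs$ be a finite family of at least two sets and let $G_{1,2}(\mcs)=(V,E)$ be the graph joining two sets of $\mcs$ at Hamming distance one or two. These graphs are the induced subgraphs of halved cubes. Chepoi, Labourel, and Ratel proved that $\frac{|E|}{|V|}\le\binom c2$, where $c$ is the clique-VC-dimension of $\mcs$. They asked whether $\frac{|E|}{|V|}=O(d\omega)$, where $d$ is the ordinary VC-dimension of $\mcs$ and $\omega$ is the clique number of the graph.

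We prove that $\frac{|E|}{|V|}\le \frac{d\omega}{2}+\min\{2d\omega^{2/3},5d^2\}$. The constant $\frac12$ is optimal, and a second term of order at least $d\sqrt\omega$ is necessary when $\omega$ is large and $d$ is unrestricted. We also find the optimal bound in terms of $c$, which is asymptotically $\frac12\binom c2$. Finally, for each fixed $k$, we show that the graph joining the sets at distance at most $k$ has density $O(d^{\lceil k/2\rceil})$ times its clique number, and that this exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A family $\mcs$ of subsets of a finite set $X$ is a set of vertices of the hypercube on $X$, in which the distance between $A$ and $B$ is $|A\triangle B|$. By a theorem of Haussler, Littlestone, and Warmuth \cite{HLW}, the subgraph induced by $\mcs$ has \emph{density} $\frac{|E|}{|V|}$ at most the VC-dimension $d$ of $\mcs$. Chepoi, Labourel, and Ratel \cite{CLR} studied the \emph{1,2-inclusion graph} $G_{1,2}(\mcs)$, in which the sets at distance two are also adjacent. Up to isomorphism, these graphs are the induced subgraphs of halved cubes. Their density is unbounded already for $d=1$, because the singletons form a clique. The main theorem of \cite{CLR} bounds it by $\binom c2$, where $c$ is a larger parameter called the \emph{clique-VC-dimension}.

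The parameter $c$ measures shattered sets and cliques together, and it can be large when both are small. This led to the question \cite[Question 2]{CLR} whether the density is $O(d\omega)$, where $\omega$ is the clique number. Our main result answers this question and determines the leading constant. Throughout the paper, $\mcs$ has at least two members, so that $d\ge1$.

\begin{theorem}\label{main}
If $\mcs$ has VC-dimension $d$ and $G_{1,2}(\mcs)=(V,E)$ has clique number $\omega$, then
\[
\frac{|E|}{|V|}\le \frac{d\omega}{2}+\min\{2d\omega^{2/3},\,5d^2\}.
\]
\end{theorem}

We will see that $d\le c-1$ and $\omega\le\max\{c,4\}$, so the leading term is at most $\binom c2$ for $c\ge4$. It may be arbitrarily smaller: there are families with $d=1$, $\omega=2$, and unbounded $c$ \cite[Example 5]{CLR}. The next theorem shows that the leading term cannot be lowered, and that it is not by itself an upper bound.

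\begin{theorem}\label{lower}
Let $\omega\ge2$ be an integer.
\begin{itemize}
\item[(i)] For every $d\ge1$, there are families of VC-dimension $d$ whose 1,2-inclusion graphs have clique number $\omega$ and density arbitrarily close to $\frac{d\omega}{2}$.
\item[(ii)] Let $r=\omega-1$ and $p_r=\binom{2r}{r}4^{-r}$. There are families $\mcs_N$, of VC-dimension $d_N$, whose 1,2-inclusion graphs $(V_N,E_N)$ have clique number at most $\omega$ and satisfy
\[
\liminf_{N\to\infty}\frac{|E_N|}{d_N|V_N|}\ge\frac{r}{2(1-p_r)}\ge\frac{\omega-1}{2}+\frac{\sqrt{\omega-1}}{4}.
\]
The middle term exceeds $\frac\omega2$ for every $\omega\ge3$.
\end{itemize}
\end{theorem}

In terms of $c$ alone we obtain an exact result. It improves the bound of \cite{CLR} for every $c\ge 2$, by a factor that tends to $2$ as $c\to\infty$.

\begin{theorem}\label{exact}
If $\mcs$ has clique-VC-dimension $c$ and $G_{1,2}(\mcs)=(V,E)$, then
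\[
|E|\le\binom c2\frac{2^{c-2}}{2^{c-1}-1}\,(|V|-1).
\]
For every $c\ge2$, equality holds for arbitrarily large families.
\end{theorem}

The linear dependence on the clique number persists in all powers of the hypercube. Denote by $G_{1,k}(\mcs)$ the graph on $\mcs$ in which $A$ and $B$ are adjacent when $1\le|A\triangle B|\le k$.

\begin{theorem}\label{powers}
Let $k\ge1$ and $r=\lceil k/2\rceil$. If $\mcs$ has VC-dimension $d$ and $G_{1,k}(\mcs)=(V,E)$ has clique number $\omega$, then
\[
\frac{|E|}{|V|}\le\bigl(150(d+r)\bigr)^{r}\,\omega .
\]
For every $d\ge r$, there are families of VC-dimension $d$ for which $\frac{|E|}{\omega|V|}\ge(\frac14-o(1))\binom dr$ as $|X|\to\infty$.
\end{theorem}

\section{Related work}

\subsection{The proof of the inequality $\frac{|E|}{|V|}\le\binom c2$}
Following Haussler's proof \cite{Hau} of the one-inclusion bound, the argument of \cite{CLR} pushes the family down until it has a simple form. Its elementary step removes two elements from a set at once. This step loses no edges and does not increase $c$, and the degeneracy of the final graph is at most $\binom c2$. For Theorem \ref{exact} we keep this reduction and the count of neighbors from \cite{CLR}, and add a sharp estimate of the average size of a set in the final family.

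As noted in \cite{CLR}, shifting can create larger cliques, which makes it unsuitable for Theorem \ref{main}. We instead delete random elements of $X$ and orient the 1-inclusion graph of the resulting trace. The orientation comes from \cite{HLW}, and its use on random traces goes back to Haussler's packing theorem \cite{Hau}. The additional ingredient is a weighting of the edges by the numbers of deleted elements in the two cliques that contain them. Both numbers are concentrated, and this yields the constant $\frac12$.

\subsection{Other results}
Hu, Wu, Li, and Wang \cite{HWLW} proved that every finite family of VC-dimension $d$ has a member that is distinguished from all the others by $O(d^2)$ elements. This easily gives density $O(d^2\omega)$ for 1,2-inclusion graphs. A linear bound on the related non-clashing teaching dimension, as claimed in \cite{LL}, would give $O(d\omega)$. However, counterexamples to the linear bounds for both notions of teaching have since been announced \cite{Ref}. Our proofs use none of these results. For larger alphabets, Pabbaraju \cite{Pab} bounded the density of one-inclusion hypergraphs by the DS-dimension; there, adjacent words still differ in a single coordinate.

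Ne\v{s}et\v{r}il, Ossona de Mendez, Pilipczuk, and Zhu \cite{NOPZ} showed that in fixed powers of graphs from a class of bounded expansion, the degeneracy is at most a constant times the clique number. Theorem \ref{powers} is an analogue for set families. Its proof shares with theirs the idea of charging an edge to a ball of radius $\lfloor k/2\rfloor$.

\section{Preliminaries}

\subsection{Labels and cliques}
The \emph{label} of an edge $AB$ is the set $A\triangle B$. An edge of $G_{1,2}(\mcs)$ is \emph{short} or \emph{long} according as its label has one or two elements. The \emph{midpoints} of a long edge $AB$ are the two sets $A\triangle\{x\}$ with $x\in A\triangle B$; they need not belong to $\mcs$.

A family is \emph{even} if all its sets have even size, and \emph{pointed} if it contains $\varnothing$. The \emph{lifting} $\mcs^+$ is obtained by adding one new element, the same for all, to the odd sets of $\mcs$. The \emph{twisting} of $\mcs$ by $A$ is $\mcs\triangle A=\{S\triangle A:S\in\mcs\}$. Both operations preserve the 1,2-inclusion graph up to isomorphism. By \cite[Lemmas 4 and 5]{CLR}, every clique with at least five vertices in an even family has the form
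\begin{equation}\label{star}
\{T\triangle\{x\}:x\in I\},\qquad\text{where } I\subseteq X \text{ and } |T| \text{ is odd}.
\end{equation}

\subsection{Traces and orientations}
The \emph{trace} of $\mcs$ on $Y\subseteq X$ is $\mcs|_Y=\{S\cap Y:S\in\mcs\}$. The set $Y$ is \emph{shattered} if $\mcs|_Y=2^Y$, and the \emph{VC-dimension} is the largest size of a shattered set. It is invariant under twisting and does not decrease under lifting. We write $G_1(\mcs)$ for the \emph{1-inclusion graph} $G_{1,1}(\mcs)$.

\begin{theorem}[\cite{HLW}]\label{hlw}
If a finite family $\mathcal F$ has VC-dimension at most $d$, then $G_1(\mathcal F)$ has at most $d|\mathcal F|$ edges.
\end{theorem}

We use it mostly in the following form.

\begin{lemma}\label{lists}
Let $\mathcal F\subseteq2^X$ have VC-dimension at most $d$, and let $Y\subseteq X$. One can assign to every $A\in\mathcal F$ a list $L_Y(A)\subseteq Y$ of at most $d$ elements so that, for all $A,B\in\mathcal F$,
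\[
(A\triangle B)\cap Y=\{x\}\quad\Longrightarrow\quad x\in L_Y(A)\cup L_Y(B).
\]
\end{lemma}

\begin{proof}
By Theorem \ref{hlw}, every subgraph of $G_1(\mathcal F|_Y)$ has density at most $d$. Hall's theorem therefore allows us to assign each edge to one of its ends so that no vertex receives more than $d$ edges. Let $L_Y(A)$ be the union of the labels of the edges assigned to $A\cap Y$.
\end{proof}

\begin{lemma}\label{nbhd}
If $\mcs$ has VC-dimension $d$, then the family of all sets at distance at most $t$ from some member of $\mcs$ has VC-dimension at most $5(d+t)$.
\end{lemma}

\begin{proof}
Suppose that this family shatters a set $Z$ of size $n$. Then the balls of radius $t$ centered at the members of $\mcs|_Z$ cover $2^Z$. Sauer's lemma \cite{Sau} gives $|\mcs|_Z|\le\sum_{i\le d}\binom ni$. Since $\sum_{i\le a}\binom ni\le8^a(9/8)^n$ for all $a\ge 0$, we get $2^n\le8^{d+t}(81/64)^n$. As $(128/81)^5>8$, it follows that $n\le5(d+t)$.
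\end{proof}

\section{The clique-VC-dimension}

We recall the definition from \cite{CLR}. Let $\mcs$ be a pointed even family, $x\in X$, and $Y\subseteq X\setminus\{x\}$. The pair $(x,Y)$ is \emph{c-shattered} if there are sets $S_y\in\mcs$, $y\in Y$, such that $\{x,y\}\subseteq S_y$ and the traces $S_y\cap Y$ are pairwise distinct. The maximum of $|Y|+1$ over such pairs is denoted by $\cvc(\mcs)$. The \emph{clique-VC-dimension} of an arbitrary family $\mcs$ is
\[
c=\min\{\cvc(\mcs^+\triangle A):A\in\mcs^+\}.
\]

\subsection{A description by matchings}
An \emph{$x$-matching} of size $n$ consists of distinct sets $S_1,\dots,S_n\in\mcs$ and distinct elements $y_1,\dots,y_n\ne x$ with $\{x,y_i\}\subseteq S_i$. Let $\nu(\mcs)$ be the largest size of an $x$-matching, over all $x\in X$. The next lemma shows that only the sets, and not their traces, need to be distinct. The first step of its proof is a form of Bondy's argument \cite{Bon}.

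\begin{lemma}\label{matching}
Every pointed even family satisfies $\cvc(\mcs)=\nu(\mcs)+1$.
\end{lemma}

\begin{proof}
A c-shattered pair $(x,Y)$ gives an $x$-matching of size $|Y|$. Conversely, let $S_1,\dots,S_n$ be the sets of an $x$-matching. Choose an inclusion-minimal $Y_0\subseteq X\setminus\{x\}$ on which they have distinct traces. For each $y\in Y_0$, two of these traces differ exactly in $y$. Hence adding $y$ to any subset of $Y_0\setminus\{y\}$ increases the number of traces of $S_1,\dots,S_n$ on that subset. Thus there are at least $|Z|+1$ traces on each $Z\subseteq Y_0$, and at least $|Z|$ of the sets $S_i$ meet $Z$.

By Hall's theorem, the incidence graph between $X\setminus\{x\}$ and $\{S_1,\dots,S_n\}$ has a matching that covers $Y_0$. This graph also has a matching of size $n$. Since augmenting paths never uncover a vertex, some matching of size $n$ covers $Y_0$. Let $Y\supseteq Y_0$ be the set of elements that it covers. The traces $S_i\cap Y$ are distinct, so $(x,Y)$ is c-shattered.
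\end{proof}

\subsection{Comparison with the VC-dimension and the clique number}

\begin{proposition}\label{compare}
Let $\mcs$ have VC-dimension $d$ and clique-VC-dimension $c$, and let $G_{1,2}(\mcs)$ have clique number $\omega$. Then $d\le c-1$ and $\omega\le\max\{c,4\}$.
\end{proposition}

\begin{proof}
After lifting and twisting, we may assume that $\mcs$ is pointed and even, with $\nu(\mcs)=c-1$.

Let $Z$ be a largest shattered set and let $x\in Z$. Match each $y\in Z\setminus\{x\}$ to a set with trace $\{x,y\}$ on $Z$. A set with trace $\{x\}$ has even size, so it can be matched to an element outside $Z$. This $x$-matching shows that $d\le c-1$.

If $\omega\ge5$, then a maximum clique has the form \eqref{star}. Pick $x\in T$. The set $T\setminus\{x\}$ has even size, so it admits a permutation $\pi$ without fixed points. For $y\in I\setminus\{x\}$, match $T\triangle\{y\}$ to $y$ if $y\notin T$, and to $\pi(y)$ if $y\in T$. This is an $x$-matching of size at least $\omega-1$, whence $\omega\le c$.
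\end{proof}

\section{Proof of Theorem \ref{main}}

We first bound the size of any set of long edges in which no element appears too often at a vertex. Applied to all long edges, this gives the error term $2d\omega^{2/3}$. Applied after the large cliques have been counted separately, it gives the error term $5d^2$.

\subsection{Random deletion of elements}

\begin{proposition}\label{key}
Let $\mcs$ have VC-dimension $d$, let $n\ge0$ be an integer, and let $F$ be a set of long edges of $G_{1,2}(\mcs)$. Suppose that, for all $A\in\mcs$ and $x\in X$, at most $n+1$ edges of $F$ incident to $A$ have $x$ in their label. Then
\begin{itemize}
\item[(i)] $|F|\le2(n+1)\,d|\mcs|$;
\item[(ii)] $|F|\le\frac12\left(1+\frac1u\right)\left(n+1+u+\sqrt{nu/2}\right)d|\mcs|$ for every real $u>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $0<q<1$. Put each element of $X$ into a set $D$ independently with probability $q$, and let $Y=X\setminus D$. For $A\in\mcs$ and $x\in X$, define
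\[
N(A,x)=\{y\ne x:\text{ the edge joining }A\text{ and }A\triangle\{x,y\}\text{ is in }F\},\qquad z(A,x)=|N(A,x)\cap D|.
\]
By assumption, $|N(A,x)|\le n+1$. Call an edge $AB\in F$ \emph{split} if its label is $\{x,y\}$ with $x\in Y$ and $y\in D$. Give such an edge the weight
\[
w(AB)=\frac1{\max\{z(A,x),z(B,x)\}},
\]
which is well defined because $y$ is counted by both $z(A,x)$ and $z(B,x)$. The other edges have weight $0$.

We claim that, for every $D$,
\begin{equation}\label{total}
\sum_{AB\in F}w(AB)\le d|\mcs|.
\end{equation}
Take the lists of Lemma \ref{lists}. For a split edge as above, $x$ is in the list of one of the ends, say $A$; charge the edge to the pair $(A,x)$. This pair is charged by at most $z(A,x)$ edges, each of weight at most $1/z(A,x)$. At most $d|\mcs|$ pairs are charged, and \eqref{total} follows.

Each edge is split with probability $2q(1-q)$, and then has weight at least $1/(n+1)$. Taking expectations in \eqref{total} with $q=\frac12$ proves (i).

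For (ii), fix an edge $AB\in F$ with label $\{x,y\}$, and condition on $x\in Y$ and $y\in D$. The sets $N(A,x)\setminus\{y\}$ and $N(B,x)\setminus\{y\}$ avoid $x$ and $y$, and have size at most $n$. Extend them to sets $P$ and $P'$ of size exactly $n$ using dummy elements, which are also put into $D$ independently with probability $q$. Let $Z=|P\cap D|$ and $Z'=|P'\cap D|$. Both variables have mean $nq$, and $Z-Z'$ has variance $|P\triangle P'|q(1-q)\le2nq(1-q)$. Therefore
\[
\EE\max\{Z,Z'\}=nq+\tfrac12\EE|Z-Z'|\le nq+\sqrt{nq(1-q)/2}.
\]
We have $w(AB)\ge1/(1+\max\{Z,Z'\})$, and the same argument applies with $x$ and $y$ exchanged. By Jensen's inequality, the unconditional expectation satisfies
\[
\EE\,w(AB)\ge\frac{2q(1-q)}{1+nq+\sqrt{nq(1-q)/2}}.
\]
For $q=1/(u+1)$, the right-hand side equals $\frac{2u}{u+1}\bigl(n+1+u+\sqrt{nu/2}\bigr)^{-1}$. Together with \eqref{total}, this proves (ii).
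\end{proof}

\subsection{The error term $2d\omega^{2/3}$}
We may assume that $\omega\ge2$. For fixed $A\in\mcs$ and $x\in X$, the set $A$ and the members of $\mcs$ of the form $A\triangle\{x,y\}$ are pairwise adjacent. Hence Proposition \ref{key} applies to the set of all long edges with $n=\omega-2$. Take $u=\omega^{1/3}$, so that $n+1=u^3-1$ and $\sqrt{nu/2}\le\frac34u^2$. By Theorem \ref{hlw} there are at most $d|V|$ short edges. Thus
\[
\frac{2|E|}{d|V|}\le\Bigl(1+\frac1u\Bigr)\Bigl(u^3+\frac34u^2+u-1\Bigr)+2
=u^3+\frac74u^2+\frac74u+2-\frac1u .
\]
Now $2-\frac1u\le u$, and $\frac{11}{4}u\le\frac94u^2$ because $u\ge2^{1/3}>\frac{11}9$. The last expression is therefore at most $u^3+4u^2$, which gives $\frac{|E|}{|V|}\le\frac{d\omega}2+2d\omega^{2/3}$.

\subsection{The error term $5d^2$}
For $T\subseteq X$, let $h(T)$ be the number of members of $\mcs$ at distance exactly one from $T$. They form a clique, so $h(T)\le\omega$. Let $\mct$ be the family of all $T$ with $h(T)\ge2d+1$.

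If $|Z|=d+1$ and $T\in\mct$, then $T\triangle\{x\}\in\mcs$ for some $x\notin Z$. Thus $\mcs\cup\mct$ and $\mcs$ have the same trace on $Z$, and $\mcs\cup\mct$ has VC-dimension $d$. The sum $\sum_{T\in\mct}h(T)$ counts edges of $G_1(\mcs\cup\mct)$, and counts an edge twice only if both its ends are in $\mcs\cap\mct$. By Theorem \ref{hlw}, this sum is at most $d|\mcs\cup\mct|+d|\mcs\cap\mct|=d|\mcs|+d|\mct|$. Equivalently,
\[
\sum_{T\in\mct}(h(T)-d)\le d|\mcs|.
\]
For $h\ge2d$ we have $h^2\le(h-d)(h+2d)$. Hence the number of long edges with a midpoint in $\mct$ is at most
\[
\sum_{T\in\mct}\binom{h(T)}2\le\frac{\omega+2d}2\sum_{T\in\mct}(h(T)-d)\le\Bigl(\frac{d\omega}2+d^2\Bigr)|\mcs|.
\]

Let $F$ consist of the other long edges. If an edge of $F$ incident to $A$ has $x$ in its label, then $h(A\triangle\{x\})\le2d$. So there are at most $2d-1$ such edges for each pair $(A,x)$, and Proposition \ref{key}(i) gives $|F|\le(4d^2-2d)|\mcs|$. Adding the short edges, of which there are at most $d|\mcs|$, we obtain $\frac{|E|}{|V|}\le\frac{d\omega}2+5d^2$. This completes the proof of Theorem \ref{main}. \qed

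\section{Proof of Theorem \ref{lower}}

Both constructions use products. The \emph{product} of families on disjoint ground sets consists of the unions of one member from each factor. Its VC-dimension is the sum of the VC-dimensions of the factors. If all distances within each factor are even, then its 1,2-inclusion graph is the Cartesian product of the graphs of the factors. In that case the densities add, and the clique number is the largest clique number of a factor.

\subsection{Products of bouquets of cliques}
Take disjoint sets $X_1,\dots,X_t$ of size $\omega$, and fix $x_i\in X_i$. Let $\mathcal W$ consist of $\varnothing$ and all pairs $\{x_i,y\}$ with $y\in X_i\setminus\{x_i\}$. A shattered pair would have to be one of these pairs, but no member of $\mathcal W$ contains $y$ without $x_i$. So $\mathcal W$ has VC-dimension $1$.

The graph $G_{1,2}(\mathcal W)$ consists of $t$ cliques of size $\omega$ that share the vertex $\varnothing$. Its density is $t\binom\omega2/(t(\omega-1)+1)$, which tends to $\frac\omega2$ as $t\to\infty$. The product of $d$ copies of $\mathcal W$ proves (i).

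\subsection{Balanced parts of products of Johnson graphs}
The $r$-subsets of a $2r$-set induce the Johnson graph, which is $r^2$-regular and has clique number $r+1=\omega$. Identify the product of $N$ copies of this family with the set of $N\times2r$ matrices with entries $\pm1$ and all row sums zero. Let $\mcs_N$ consist of those matrices whose column sums all have absolute value at most $N^{2/3}$. Its graph has clique number at most $\omega$.

In a uniformly random matrix of the product, each column consists of $N$ independent uniform signs. By Chebyshev's inequality, $\mcs_N$ omits at most a fraction $2rN^{-1/3}$ of the product. The graph of the product is $Nr^2$-regular, so
\begin{equation}\label{dens}
\frac{|E_N|}{|V_N|}\ge Nr^2\Bigl(\frac12-2rN^{-1/3}\Bigr).
\end{equation}

We bound $d_N$ by averaging over sign patterns. Let $Y$ be a shattered set of positions, and let $Y_i\subseteq\{1,\dots,2r\}$ be its part in row $i$. For each $\xi\in\{\pm1\}^{2r}$, some matrix $M\in\mcs_N$ has $M_{ij}=\xi_j$ whenever $j\in Y_i$. We count in two ways the \emph{agreements}, that is, the positions $(i,j)$ with $M_{ij}=\xi_j$.

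Each column contains at most $\frac12(N+N^{2/3})$ agreements. For the rows, let $\eta^i$ be the vector equal to $\xi$ on $Y_i$ and to $-\xi$ elsewhere. Row $i$ of $M$ has sum zero, so it differs from $\eta^i$ in at least $\frac12|\sum_j\eta^i_j|$ positions. These positions lie outside $Y_i$ and are therefore agreements. Consequently,
\[
|Y|+\frac12\sum_{i=1}^N\Bigl|\sum_{j=1}^{2r}\eta^i_j\Bigr|\le r(N+N^{2/3}).
\]
When $\xi$ is uniformly random, so is each $\eta^i$. The mean absolute value of a sum of $2r$ independent uniform signs is $2rp_r$. Taking expectations, we get
\[
d_N\le Nr(1-p_r)+rN^{2/3}.
\]
With \eqref{dens}, this proves the first inequality in (ii).

The standard estimate $p_r\ge1/(2\sqrt r)$ gives $\frac r{2(1-p_r)}\ge\frac r2(1+p_r)\ge\frac r2+\frac{\sqrt r}4$. For $r\ge2$ it also gives $p_r>1/(r+1)$, which is equivalent to $\frac r{2(1-p_r)}>\frac{r+1}2$. \qed

\section{Proof of Theorem \ref{exact}}

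By Proposition \ref{compare} we have $c\ge2$. After lifting and twisting, Lemma \ref{matching} lets us assume that $\mcs$ is pointed and even, with $\nu(\mcs)=c-1$.

\subsection{Reduction to bouquets of halved cubes}
The \emph{double shifting} of \cite{CLR} along a pair $\{x,y\}$ replaces $S\supseteq\{x,y\}$ by $S\setminus\{x,y\}$ whenever the latter set is not in the family. For pointed even families, it preserves the number of vertices of the 1,2-inclusion graph and does not decrease the number of edges \cite[Proposition 1]{CLR}. It is injective and maps each set to a subset of itself. So every matching of the new family lifts to a matching of the old one, and $\nu$ does not increase.

Every nontrivial shifting decreases the total size of the sets. We therefore reach a \emph{bouquet of halved cubes} $\mcb$, that is, an even family containing all even subsets of its members. It satisfies $|\mcb|=|\mcs|$ and $\nu(\mcb)\le c-1$, and its graph has at least $|E|$ edges.

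For $x\in X$, put $\Gamma(x)=\{y\ne x:\{x,y\}\in\mcb\}$. These pairs form an $x$-matching, so $|\Gamma(x)|\le c-1$. Every member of $\mcb$ that contains $x$ is a subset of $\Gamma(x)\cup\{x\}$.

\subsection{Counting in a bouquet}
The first lemma is the count of \cite[Lemma 9]{CLR}, summed over all vertices.

\begin{lemma}\label{edges}
The graph $G_{1,2}(\mcb)$ has at most $\frac{c-1}2\sum_{A\in\mcb}|A|$ edges.
\end{lemma}

\begin{proof}
Each of the two elements in the label of an edge belongs to exactly one of its ends. So twice the number of edges equals the number of triples $(A,x,y)$ with $x\in A\in\mcb$, $y\ne x$, and $A\triangle\{x,y\}\in\mcb$. Fix $A$ and $x$, and choose $x'\in A\setminus\{x\}$. If $y\in A$, then $x'$ and $y$ both lie in $A$. Otherwise they both lie in $A\triangle\{x,y\}$. In either case $y\in(\Gamma(x')\cup\{x'\})\setminus\{x\}$. Since $x\in\Gamma(x')$, this set has at most $c-1$ elements.
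\end{proof}

\begin{lemma}\label{size}
$\displaystyle\sum_{A\in\mcb}|A|\le\frac{c\,2^{c-2}}{2^{c-1}-1}\,(|\mcb|-1)$.
\end{lemma}

\begin{proof}
Fix $x\in X$ and let $\mcb_x=\{A\in\mcb:x\in A\}$. Extend $\Gamma(x)$ by dummy elements to a set $W$ of size $c-1$. For odd $j\le c-1$, let $a_j$ be the proportion of $j$-subsets $J$ of $W$ with $J\cup\{x\}\in\mcb$. Removing two random elements from a random $(j+2)$-subset gives a random $j$-subset. As $\mcb$ is a bouquet, it follows that $a_j\ge a_{j+2}$.

The sequences $a_j$ and $\frac1{j+1}$ are thus both nonincreasing. Apply Chebyshev's sum inequality with the weights $\binom{c-1}j$, whose sum over odd $j$ is $2^{c-2}$:
\[
\sum_{A\in\mcb_x}\frac1{|A|}=\sum_{j\text{ odd}}\binom{c-1}j\frac{a_j}{j+1}
\ge\frac{|\mcb_x|}{2^{c-2}}\sum_{j\text{ odd}}\frac1c\binom c{j+1}
=\frac{2^{c-1}-1}{c\,2^{c-2}}\,|\mcb_x|.
\]
Now sum over $x\in X$. The left-hand sides add up to $|\mcb|-1$, and $\sum_x|\mcb_x|=\sum_{A\in\mcb}|A|$.
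\end{proof}

Lemmas \ref{edges} and \ref{size} give the inequality of Theorem \ref{exact}. For equality, take $t\ge 1$ disjoint sets of size $c$, and let $\mcs$ consist of the even subsets of each of them. Its graph is formed by $t$ halved cubes glued at $\varnothing$, so
\[
|V|-1=t(2^{c-1}-1)\qquad\text{and}\qquad|E|=t\binom c22^{c-2}.
\]
Here $\nu(\mcs)\le c-1$, and every $(c-1)$-subset of one of the $t$ sets is shattered. By Lemma \ref{matching} and Proposition \ref{compare}, the clique-VC-dimension is exactly $c$. \qed

\section{Proof of Theorem \ref{powers}}

The two ends of an edge will walk toward each other, using the lists of Lemma \ref{lists} with a fresh random trace at each step. Few sets can be reached from a given vertex. With probability at least $e^{-k}$, one end gets within distance $\lfloor k/2\rfloor=k-r$ of the starting point of the other.

\subsection{The upper bound}
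Let $\mathcal N$ be the family of sets at distance at most $r-1$ from $\mcs$. By Lemma \ref{nbhd}, its VC-dimension is at most $d'=5(d+r)$. Choose independent random sets $Y_1,\dots,Y_k$, where $Y_\ell$ contains each element independently with probability $1/\ell$. Let $L_\ell$ be the lists given by Lemma \ref{lists} for $\mathcal N$ and $Y_\ell$, chosen as a function of $Y_\ell$ only.

A \emph{walk} from $A\in\mcs$ is a sequence $A=C_0,C_1,\dots,C_s$, with $0\le s\le r$, such that
\[
C_i=C_{i-1}\triangle\{x_i\},\qquad x_i\in L_{\ell_i}(C_{i-1}),\qquad\text{for some }k\ge\ell_1>\dots>\ell_s\ge1.
\]
These lists are defined because $C_0,\dots,C_{s-1}\in\mathcal N$. The number of walks from $A$ is at most $\sum_{s\le r}\binom ks(d')^s\le2^k(d')^r$.

Call an edge $AB$ \emph{captured} if some walk from one of its ends finishes within distance $k-r$ of the other end. The members of $\mcs$ in a ball of radius $k-r$ form a clique. Hence at most $2^k(d')^r\omega|V|$ edges are captured.

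\begin{lemma}\label{capture}
Each edge is captured with probability at least $e^{-k}$.
\end{lemma}

\begin{proof}
Given an edge $AB$, start with $P=A$ and $Q=B$, and repeat the following step. Let $\ell=|P\triangle Q|$. If $(P\triangle Q)\cap Y_\ell$ is not a singleton, the process fails. If it equals $\{x\}$, then $x\in L_\ell(P)\cup L_\ell(Q)$. Replace $P$ by $P\triangle\{x\}$ if $x\in L_\ell(P)$, and otherwise replace $Q$ by $Q\triangle\{x\}$. The process succeeds and stops as soon as $P=Q$ or one of $P,Q$ has moved $r$ times.

Until then, both sets stay in $\mathcal N$. Each step decreases $\ell$ by one, so $P$ and $Q$ follow walks from $A$ and $B$. The pair examined at distance $\ell$ depends only on $Y_{\ell+1},\dots,Y_k$. Conditionally on these sets, the step does not fail with probability $(1-1/\ell)^{\ell-1}\ge1/e$, where this probability is $1$ for $\ell=1$. There are at most $k$ steps, so the process succeeds with probability at least $e^{-k}$.

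Suppose that it succeeds. The elements used in the moves are distinct elements of $A\triangle B$. If $P$ has moved $r$ times, then $|P\triangle B|=|A\triangle B|-r\le k-r$, and the case of $Q$ is symmetric. Otherwise $P=Q$, and $|P\triangle B|=|Q\triangle B|\le r-1\le k-r$. In all cases $AB$ is captured.
\end{proof}

Taking expectations gives $e^{-k}|E|\le2^k(d')^r\omega|V|$. Since $k\le2r$ and $20e^2<150$, the upper bound follows.

\subsection{The lower bound}
Fix $d\ge r$, and let $\mcs$ consist of all subsets of size at most $d$ of an $m$-set, with $m\to\infty$. Its VC-dimension is $d$, and a fraction $1-o(1)$ of its members have size $d$. Each of these has at least $\binom dr\binom{m-d}{k-r}$ neighbors, obtained by removing $r$ elements and adding $k-r$ new ones. The density is therefore at least $(\frac12-o(1))\binom dr\binom m{k-r}$.

By Kleitman's theorem \cite{Kle}, a family of diameter at most $k<m$ has at most $2\sum_{i\le\lfloor k/2\rfloor}\binom mi$ members. Thus $\omega\le(2+o(1))\binom m{k-r}$, which completes the proof. \qed

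\section{Final discussion}

Neither the VC-dimension nor the clique number increases in a subfamily. Hence the degeneracy of the graphs in Theorems \ref{main} and \ref{powers} is at most twice the stated density bound. In particular, for fixed $d$ and $k$, the chromatic number of $G_{1,k}(\mcs)$ is at most linear in its clique number.

\begin{remark}
Theorem \ref{main} also answers \cite[Question 1]{CLR}, which asks whether the density is $O(s^2)$ for the \emph{star-VC-dimension} $s$. This is the largest size of a set $Z$ for which there are $x\in Z$ and $A\in\mcs$ such that every pair $\{x,y\}$, $y\in Z\setminus\{x\}$, belongs to $(\mcs\triangle A)|_Z$. Clearly $d\le s$. If $\omega\ge5$, then \eqref{star}, applied to $\mcs^+$, gives $T,Z\subseteq X$ with $|Z|\ge\omega-1$ and $T\triangle\{y\}\in\mcs$ for all $y\in Z$. Twisting by $T\triangle\{x\}$ for some $x\in Z$ shows that $s\ge\omega-1$. Therefore $\frac{|E|}{|V|}\le\frac12s^2+O(s^{5/3})$.
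\end{remark}

We have not determined the order of the second term in Theorem \ref{main}. Let $\gamma(\omega)$ be the supremum of $\frac{|E|}{d|V|}$ over all families whose 1,2-inclusion graph has clique number at most $\omega$. For $\omega\ge2$, Theorems \ref{main} and \ref{lower} give
\[
\frac{\omega-1}2+\frac{\sqrt{\omega-1}}4\le\gamma(\omega)\le\frac\omega2+2\omega^{2/3}.
\]
The exponent $\frac23$ comes from balancing two relative losses in Proposition \ref{key}. The first is of order $q$ and is due to the edges whose labels are deleted entirely. The second is of order $(q\omega)^{-1/2}$ and is due to the fluctuations of $z(A,x)$.

\begin{question}
Is it true that $\gamma(\omega)=\frac\omega2+O(\sqrt\omega)$?
\end{question}

The two bounds of Theorem \ref{powers} differ by a factor that depends only on $k$, but this factor grows faster than exponentially.

\begin{question}
Is there an absolute constant $C$ such that the density of $G_{1,k}(\mcs)$ is always at most $C^k\binom{d+r}{r}\omega$, where $r=\lceil k/2\rceil$?
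\end{question}

\end{document}
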